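# On the Critical Jump Height of M-kernel Smoothers under Bounded Unimodal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The redescending M-kernel smoother with shrinking scale is known to be consistent at a jump as soon as the error supports on the two sides are disjoint. We ask when consistency can hold uniformly over all strongly unimodal errors with mean zero and values in $[-a,a]$, both in smooth regions and at jumps of unknown height at least $d_0$. For a symmetric kernel in one dimension the critical value of $d_0$ is not $2a$ but $(1+\sqrt2)a$. Below it every sequence of continuously differentiable score functions fails. Above it one fixed score reproduces, up to an exponentially small probability, the kernel mean of the observations on the correct side. We also determine the critical height at a convex corner of any angle. There, scores which are not unimodal do strictly better than unimodal ones.

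**Keywords:** nonparametric regression, M-kernel estimation, jump preservation, corner preservation, lower bound

**AMS Subject classification:** 62G08, 62G20, 62G35

## 1 Introduction

Suppose that a regression function $m$ with a jump of height $d$ is to be recovered from observations $Y_i=m(x_i)+\varepsilon_i$ with independent identically distributed errors $|\varepsilon_i|\le a$. The smoother of Chu et al. (1998) starts at the observation made at $x$ and climbs to the next local maximum of
$$y\mapsto\sum_i K\Big(\frac{x-x_i}{h_n}\Big)L\Big(\frac{y-Y_i}{g_n}\Big).$$

Hillebrand and Müller (2004, Theorem 2) proved that, for a suitably shrinking scale $g_n$, this estimator is consistent on both sides of the jump if the error density $f$ is strongly unimodal with mean zero and $d>2a$. The result concerns one density at a time and gives no rate. They also treat a fixed scale, provided that $L*f$ is strongly unimodal at zero and the support of $L$ is shorter than the gap between the two error supports. If one score is to meet these conditions for all admissible $f$, then $d>4a$ is needed (see the end of Section 4).

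Hillebrand and Müller (2007, Theorem 1) obtained consistency at corners of images. Their fixed scale version asks only for $d>2a+2g$, but assumes that $f$ is symmetric on $[-g,g]$. For the related filter of Yaroslavsky, Arias-Castro, Salmon and Willett (2012, Theorem 4.4) showed that, at a sufficiently low noise level, the risk has the order attained by an oracle which knows the side of every observation.

These are sufficient conditions. They leave open how high the jump must be if the smoother is to be reliable without knowledge of the shape of $f$. We answer this question, except at the critical height itself. The answer depends on the share $\lambda$ of the kernel weight which lies on the correct side, see Table 1.

| Situation | $\lambda$ | All scores | Unimodal scores |
|---|---|---|---|
| Jump on the line, symmetric kernel | $1/2$ | $1+\sqrt2\approx2.414$ | $1+\sqrt2\approx2.414$ |
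| Corner of $90^\circ$, radial kernel | $1/4$ | $2+\sqrt{2/5}\approx2.632$ | $2+\sqrt{2/3}\approx2.816$ |
| Corner of $45^\circ$, radial kernel | $1/8$ | $2+\sqrt{6/13}\approx2.679$ | $2+\sqrt{6/7}\approx2.926$ |
| Limit of sharp corners | $\to0$ | $2+1/\sqrt2\approx2.707$ | $3$ |

*Table 1: Critical value of $d_0/a$ for mean zero, strongly unimodal errors in $[-a,a]$ and jumps of unknown height at least $d_0$*

The lower bound allows the score to change arbitrarily with $n$. Thus it covers all choices of the scale, and it needs no symmetry, monotonicity or bound on the score. The obstacle is skewness. To find the center of every skew density, the score has to be essentially quadratic over the range of the noise. Such a score feels the observations beyond the jump, and these can capture a starting point near the edge of its own cluster.

We take from Hillebrand and Müller (2004) the idea of deciding consistency and inconsistency through the sign of the derivative between the starting point and the target. The optimal unimodal score is a smoothed version of the classical skipped mean (Hampel et al. (1986)).

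Section 2 fixes the assumptions and defines the critical height. Section 3 treats heights above it and Section 4 heights below it. In Section 5 the results are applied to jump points and corners, and it is shown that an estimator of another type needs only $d_0>2a$.

## 2 Assumptions and the critical height

A *score* is any continuously differentiable function $L:\mathbb R\to\mathbb R$. The scale is absorbed in $L$. We put $\psi(u):=L'(-u)$ and call $L$ *unimodal* if $u\psi(u)\ge0$ for all $u$.

The smoother sees the design only through the weights. Hence we first work with a single window, under the following assumptions.

$\mathcal A$ The errors are independent with a common density $f\in\mathcal F_a$. This means that $f$ has mean $0$ and a Lipschitz continuous derivative, is positive exactly on an interval $(a_1,a_2)\subset[-a,a]$, and satisfies $f'\ne0$ on $(a_1,a_2)\setminus\{0\}$.

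$\mathcal W$ The window contains the observations $Y_i=\theta_i+\varepsilon_i$, $i=1,\dots,N$, with weights $0\le w_i\le B/N$ summing to one, where $B$ is fixed. The target is $\theta:=\theta_{i_0}$. A set $I\ni i_0$, unknown to the estimator, marks the correct side. Its weight is $\lambda_N:=\sum_{i\in I}w_i$.

Let $H(y):=\sum_iw_iL(y-Y_i)$, so that $H'(y)=\sum_iw_i\psi(Y_i-y)$. The estimator is
$$\hat m:=\begin{cases}\inf\{y>Y_{i_0}:y\text{ is a local maximizer of }H\}&\text{if }H'(Y_{i_0})>0,\\ \sup\{y<Y_{i_0}:y\text{ is a local maximizer of }H\}&\text{if }H'(Y_{i_0})<0,\\ Y_{i_0}&\text{if }H'(Y_{i_0})=0,\end{cases}$$
with infinite values allowed. This is the estimator of Hillebrand and Müller (2004), with the convention that a stationary starting point is not moved. It satisfies
$$Y_{i_0}>y,\ H'(y)>0\ \Rightarrow\ \hat m>y,\qquad\quad Y_{i_0}<y,\ H'(y)<0\ \Rightarrow\ \hat m<y.\tag{1}$$
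Indeed, in the first case either $\hat m\ge Y_{i_0}$, or $H'(Y_{i_0})<0$ and $H$ has an interior maximum on $[y,Y_{i_0}]$. The second case is symmetric.

For $\lambda\in(0,\frac12]$ and $\delta\in[0,1]$ put
$$\rho:=\frac{\lambda}{1-\lambda},\qquad q(\delta):=\min_{0\le r\le1}\big\{(1+\delta-r)^2+\rho r^2\big\}.$$
The minimum is attained at $r=\min\{1,(1-\lambda)(1+\delta)\}$. The function $q$ is continuous and strictly increasing, with $q(0)=\lambda$ and $q(1)=1+\rho$. Hence we can define
$$\begin{aligned}D(\lambda)&:=2+\delta,&&\text{where }q(\delta)+(1-\rho)\delta^2=1,\\ D_+(\lambda)&:=2+\delta,&&\text{where }q(\delta)=1.\end{aligned}\tag{2}$$
Both functions are continuous with values in $(2,3)$. We have $D(\frac12)=D_+(\frac12)=1+\sqrt2$, and $D<D_+$ on $(0,\frac12)$. For $\lambda\le\frac13$,
$$D(\lambda)=2+\sqrt{\frac{1-2\lambda}{2-3\lambda}},\qquad D_+(\lambda)=2+\sqrt{\frac{1-2\lambda}{1-\lambda}}.$$

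To treat both cases together, we write $\nu:=\delta$ when working with $D$ and arbitrary scores, and $\nu:=0$ when working with $D_+$ and unimodal scores.

## 3 Consistency above the critical height

Let $\bar Y_I:=\lambda_N^{-1}\sum_{i\in I}w_iY_i$ be the kernel mean of the correct side.

**Theorem 1** *Let $\lambda\in(0,\frac12]$ and $d_0>aD(\lambda)$. There are an even, smooth, compactly supported score $L$ and constants $\zeta,c,C>0$, depending only on $a,\lambda,d_0,B$, with the following property. If $\mathcal A$ and $\mathcal W$ hold with*
$$\lambda_N\ge\lambda-\zeta,\qquad|\theta_i-\theta|\le\zeta\ \text{ for }i\in I,\qquad|\theta_i-\theta|\ge d_0-\zeta\ \text{ for }i\notin I,$$
*then*
$$P(\hat m\ne\bar Y_I)\le Ce^{-cN}.$$
*If $d_0>aD_+(\lambda)$, then $L$ can be taken to be a unimodal probability density.*

Windows without a jump are included, since $I$ may be the whole window.

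By continuity, we can choose $\lambda'\in(0,\lambda)$ and the unit of the $y$-axis such that $a<1$ and $d_0>2+\delta$, where $2+\delta$ is $D(\lambda')$ or $D_+(\lambda')$, respectively. In this section $\rho=\lambda'/(1-\lambda')$. By (2),
$$(1+\delta-v)^2+\rho v^2+(1-\rho)\nu^2\ge1\qquad\text{for }0\le v\le1.\tag{3}$$
Define
$$\Lambda_0(u):=\begin{cases}u^2,&|u|\le1,\\1-\min\{|u|-1,\nu\}^2,&|u|>1,\end{cases}$$
and let $\psi_0$ be its derivative, which vanishes for $|u|>1+\delta$. The next lemma shows that the expected pull of $\psi_0$ points to the target.

**Lemma 1** *Let $f\in\mathcal F_a$, $a\le b<1$ and $\lambda_N\ge\lambda'$. Let $\tau_i=0$ for $i\in I$ and $|\tau_i|\ge2+\delta$ for $i\notin I$. Then $M(y):=\sum_iw_iE\psi_0(\tau_i+\varepsilon-y)$ satisfies*
$$\operatorname{sgn}(y)M(y)\le-2\lambda_N(1-b)|y|\qquad\text{for }|y|\le b.$$

**Proof.**
By reflection it suffices to take $y>0$. Khinchine's theorem states that a variable which is unimodal at $0$ has the law of $US$, with $U$ uniform on $(0,1)$ and independent of $S$ (see Dharmadhikari and Joag-Dev (1988)). Here $0<|S|\le b$ almost surely, and $ES=0$. Let $M(y|s)$ be the value of $M(y)$ when $\varepsilon$ is replaced by $Us$. It is enough to show
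$$M(y|s)\le\lambda_N\{(1-2y)s-2(1-b)y\}.\tag{4}$$

If $s\ge y-1$, all residuals from $I$ lie in $[-1,1]$, and all others have modulus at least $1+\delta$. Therefore
$$M(y|s)=\lambda_N(s-2y)=\lambda_N\{(1-2y)s-2(1-s)y\},$$
and (4) follows.

Otherwise write $s=-r$ and $v:=y+r-1\in(0,1)$. The indices in $I$ contribute
$$\frac{\lambda_N}{r}\big(y^2-1+\min\{v,\nu\}^2\big).$$
Indices with $\tau_i<0$ contribute nothing. An index with $\tau_i>0$ contributes $w_i/r$ times
$$1-\nu^2-\Lambda_0(\tau_i-1-v).$$
This is nonpositive if $\tau_i-1-v\ge1$. If not, then $v>\delta\ge\nu$, and by (3) it is at most
$$1-\nu^2-(1+\delta-v)^2\le\rho(v^2-\nu^2).$$
Since $(1-\lambda_N)\rho\le\lambda_N$, we obtain $M(y|s)\le\lambda_N(y^2-1+v^2)/r$. Now (4) follows from
$$y^2-1+v^2+(1-2y)r^2=-2(1-y)(y+r-r^2)\le-2(1-b)yr.\qquad\square$$

**Proof of Theorem 1.**
Let $\gamma:=(1-a)/4$, and let $\varphi$ be a smooth, even, unimodal probability density supported on $[-\gamma,\gamma]$. Put
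$$L:=(1-\nu^2-\Lambda_0)*\varphi.$$
Then $\psi=\psi_0*\varphi$. In particular, $\psi(u)=2u$ for $|u|\le1-\gamma$, and $\psi(u)=0$ for $|u|\ge1+\delta+\gamma$. For $\nu=0$, $L$ is a convolution of two nonnegative, even, unimodal functions, and hence is unimodal by Wintner's theorem (see Dharmadhikari and Joag-Dev (1988)). Normalizing its integral does not change $\hat m$.

We may assume $\theta=0$. Take
$$\zeta:=\min\{\gamma,\ \lambda-\lambda',\ d_0-2-\delta,\ \lambda'\gamma^2/\|\psi'\|_\infty\}.$$
Apply Lemma 1 with $b=a+2\gamma$ and $\tau_i=\theta_i$ for $i\notin I$. Since $|EH'-M*\varphi|\le\zeta\|\psi'\|_\infty$, we get
$$\operatorname{sgn}(y)EH'(y)\le-3\lambda'\gamma^2\qquad\text{for }\gamma\le|y|\le a+\gamma.$$
The function $H'$ has Lipschitz constant $\|\psi'\|_\infty$, the function $\psi$ is bounded, and $\sum w_i^2\le B/N$. Hoeffding's (1963) inequality, applied on a grid of mesh $\lambda'\gamma^2/\|\psi'\|_\infty$, shows that with probability at least $1-Ce^{-cN}$
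$$\operatorname{sgn}(y)H'(y)<0\qquad\text{for all }\gamma\le|y|\le a+\gamma.\tag{5}$$

For $|y|\le\gamma$ we have $|Y_i-y|\le1-2\gamma$ if $i\in I$, and $|Y_i-y|\ge1+\delta+3\gamma$ if $i\notin I$. Thus $H'(y)=2\lambda_N(\bar Y_I-y)$ on $[-\gamma,\gamma]$. On the event (5), $\bar Y_I$ is therefore the only zero of $H'$ in $[-a-\gamma,a+\gamma]$, and it is a maximizer. This interval contains $Y_{i_0}$, so $\hat m=\bar Y_I$. $\square$

Inequality (3) also holds with $\rho=0$ and $\delta=\nu=1/\sqrt2$. Hence for $d_0>(2+1/\sqrt2)a$ the same score works for every $\lambda>0$. When $\nu>0$, the function $\psi_0$ redescends beyond zero, so that observations at a certain distance repel the estimate. The corresponding $L$ takes negative values.

## 4 Inconsistency below the critical height

**Theorem 2** *Let $\lambda\in(0,\frac12]$ and $0<d_0<aD(\lambda)$. Consider a sequence of windows satisfying $\mathcal W$ with*
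$$N\to\infty,\qquad\lambda_N\to\lambda,\qquad\lambda_N\le\tfrac12+o(N^{-1/2}).$$
*Let $\theta_i=0$ for $i\in I$ and $\theta_i=d$ for $i\notin I$. There are $\eta>0$ and a finite set $\mathcal J\subset\{0\}\cup\{d:d_0\le|d|\le4a\}$ such that the following holds.*

*(a) With the infimum taken over all scores,*
$$\liminf_{N\to\infty}\ \inf_L\ \sup_{f\in\mathcal F_a}\ \max_{d\in\mathcal J}\ P(|\hat m|>\eta)>0.$$

*(b) For every score which does not depend on $N$, there are a fixed $f\in\mathcal F_a$ and a fixed $d\in\mathcal J$ for which $\hat m$ does not converge to $0$ in probability.*

*If only unimodal scores are admitted, the same is true for $d_0<aD_+(\lambda)$.*

The proof confronts the score with finitely many tests. Lemma 2 turns success in a test into a linear inequality, and Lemma 3 shows that these inequalities are compatible only in a degenerate case.

We may increase $d_0$, so assume $d_0>2a$. Choose the unit of the $y$-axis slightly smaller than $a$, and then $\delta$, such that
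$$a>1,\qquad 2<d_0<2+\delta<D(\lambda)\quad(\text{or }D_+(\lambda),\text{ respectively}).$$
Let $\rho=\lambda/(1-\lambda)$ and $r_0:=\min\{1,(1-\lambda)(1+\delta)\}$. Then $\delta<r_0\le1$, and by (2)
$$(1+\delta-r_0)^2+\rho r_0^2+(1-\rho)\nu^2<1.\tag{6}$$

For $r,s\in(0,a]$ consider the density
$$f_{r,s}:=\frac{rs}{r+s}\Big(\frac1{r^2}\mathbf 1_{(-r,0)}+\frac1{s^2}\mathbf 1_{(0,s)}\Big),$$
which has mean zero. If $\varepsilon$ has this density and $\Lambda$ is a primitive of a function $\chi$, then
$$E\chi(z+\varepsilon)=\frac{rs}{r+s}\Big(\frac{\Lambda(z+s)-\Lambda(z)}{s^2}+\frac{\Lambda(z)-\Lambda(z-r)}{r^2}\Big).\tag{7}$$

Each $f_{r,s}$ is an $L^1$-limit of members of $\mathcal F_a$ with the same support. To see this for $r<s$, let $\phi_k(u):=(1-u^k)^2\mathbf 1_{[0,1]}(u)$, $k\ge2$, and take
$$A\phi_k(-u/r)\ \text{ for }u\le0,\qquad A'\phi_k(u/s)+(A-A')\phi_k(ku/s)\ \text{ for }u>0.$$
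The requirements of mass one and mean zero are linear equations in $A,A'$, which tend to the nonsingular system $Ar+A's=1$, $Ar^2=A's^2$. Thus $A>A'>0$ for large $k$, and the claim follows. For $r=s$ take $A=A'$, and for $r>s$ reflect.

Let $0<\eta\le1/8$ satisfy $\eta<\delta$, $1+2\eta\le a$ and $2+\delta-\eta\ge d_0$. Put
$$\mathcal U:=\{1+\delta,\ 1+r_0,\ 2+\delta+\eta\},\qquad s_u:=\frac{3+\delta-u}2,$$
$$\mathcal N:=\{1,\ 1+\delta-r_0\}\cup\{s_u\pm\eta:u\in\mathcal U\}\subset(\eta,1+\eta].$$
A *test* $(r,s,y,d)$ consists of the error density $f_{r,s}$, a point $y$ and a jump $d$. We use the tests

- (T1) $(\alpha-\eta,\ \alpha'+\eta,\ \eta,\ 0)$ for $\alpha,\alpha'\in\mathcal N$,
- (T2) $(s_u,\ s_u,\ y,\ u+s_u+y)$ for $u\in\mathcal U$ and $y=\pm\eta$,
- (T3) $(\delta,\ 1+\eta,\ 1,\ 0)$,
- (T4) $(r_0,\ 1+\eta,\ 1,\ 2+\delta)$,

together with their mirror images $(s,r,-y,-d)$. Let $\mathcal J$ be the set of the jumps which occur. Its nonzero elements satisfy $d_0\le|d|\le4a$. In every test $r,s\le a$ and $|y|\ge\eta$, and the range $(-r-y,s-y)$ of $\varepsilon-y$ contains $(-\eta,\eta)$.

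Since $\psi$ may depend arbitrarily on $N$, no law of large numbers is available for $H'(y)$. We replace expectations by Winsorized means. Mark the point $0$ and, for all tests and $z\in\{-y,d-y\}$, the points $\pm(z-r),\pm z,\pm(z+s)$. The intervals between consecutive marked points are called *cells*. In every test, the density of $Y_i-y$ is constant on each cell. Both $(0,\eta)$ and $(-\eta,0)$ are cells.

For a cell $\Delta$, let $Q_\Delta$ be the quantile function of $\psi(U)$ with $U$ uniform on $\Delta$. Let $V$ be uniform on $(0,1)$, and let $V^*$ be $V$ clipped to $[1/N,1-1/N]$. Define
$$\bar\psi:=EQ_\Delta(V^*)\quad\text{on }\Delta,$$
and $\bar\psi:=0$ outside the cells. As $\psi$ is continuous, so is $Q_\Delta$. Hence replacing $\psi$ by $-\psi$ changes $\bar\psi$ into $-\bar\psi$.

**Lemma 2** *There are $p,c_0>0$ and $N_0$, not depending on $L$, such that the following holds for $N\ge N_0$. If $P(|\hat m|>\eta)<p$ in a test $(r,s,y,d)$, then*
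$$\mu:=\operatorname{sgn}(y)\big\{\lambda_NE\bar\psi(\varepsilon-y)+(1-\lambda_N)E\bar\psi(d+\varepsilon-y)\big\}\le-c_0N^{-1/2}\omega(\bar\psi),\tag{8}$$
*where $\omega(\cdot)$ denotes the oscillation over the cells in $(-r-y,s-y)$. If moreover $d=0$ and $\mu=0$, then $P(\psi(\varepsilon-y)\ne0)\le2/N$.*

**Proof.**
We take $y>0$ and $\Delta_0:=(0,\eta)$. For $y<0$ one uses $-\psi$ and $(-\eta,0)$. All constants below are independent of $L$ and $N$.

Let $J_i$ be the cell containing $Y_i-y$, and let $p_0$ be the smallest positive probability of a cell. The pairs $(J_i,\psi(Y_i-y))$ have the same joint law as the pairs $(J_i,Q_{J_i}(V_i))$, where the $V_i$ are uniform and independent of each other and of the cells. Put
$$Z_i:=Q_{J_i}(V_i^*),\qquad T:=\sum_iw_iZ_i,$$
so that $ET=\mu$. Write $P_0,E_0$ for conditioning on $J_{i_0}=\Delta_0$, and let $\sigma^2$ be the variance of $T$ under $P_0$.

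Let $\Omega_1$ and $\Omega_0$ be the differences between the largest and the smallest possible value of $Z_i$, for $i\in I$ and $i\notin I$ respectively. Each extreme value has probability at least $p_0/N$. Hence for $i\ne i_0$ the variance of $Z_i$ is at least $p_0\Omega_1^2/(2N)$ or $p_0\Omega_0^2/(2N)$, respectively. For $i\in I\setminus\{i_0\}$ we also have
$$\operatorname{var}Z_i\ge\operatorname{var}E(Z_i|J_i)\ge p_0\,\omega(\bar\psi)^2/2.$$
For large $N$, both $I\setminus\{i_0\}$ and the complement of $I$ have weight at least $\lambda/4$. So on each of them $\sum w_i^2\ge\lambda^2/(16N)$. Consequently
$$\sigma\ge c\max\{\Omega_0,\Omega_1\}/N,\qquad\sigma\ge cN^{-1/2}\omega(\bar\psi).\tag{9}$$

By the first bound, $X:=T-E_0T$ is under $P_0$ a sum of independent centered terms bounded by $C\sigma$. Thus $E_0X^4\le C_1\sigma^4$, and Hölder's inequality gives $E_0X^+\ge\sigma/(2\sqrt{C_1})$. If $\sigma>0$, the Paley–Zygmund inequality
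$$P_0\big(X^+>\tfrac12E_0X^+\big)\ge\frac{(E_0X^+)^2}{4\sigma^2}$$
yields $P_0(X>2c_1\sigma)\ge c_2$ with constants $c_1,c_2\in(0,1)$. By the second bound in (9),
$$|E_0T-\mu|\le B\omega(\bar\psi)/N\le c_1\sigma$$
for large $N$. Hence $P_0(T>\mu+c_1\sigma)\ge c_2$ if $\sigma>0$. If $\sigma=0$, then $T=\mu$ by (9). In both cases,
$$\mu+c_1\sigma>0\quad\text{implies}\quad P_0(T>0)\ge c_2.$$

The event that $V_i\ge1/N$ for all $i$ has probability at least $1/4$. Given this event, the $V_i$ are independent and uniform on $[1/N,1]$, and this law is stochastically larger than that of $V^*$. Since the $Q_\Delta$ are nondecreasing, we obtain from (1)
$$P(|\hat m|>\eta)\ge P\big(H'(y)>0,\ J_{i_0}=\Delta_0\big)\ge\tfrac14p_0\,P_0(T>0).$$
For $p\le p_0c_2/4$ the hypothesis therefore forces $\mu\le-c_1\sigma$, and (8) follows from (9).

If $\mu=0$, then $\sigma=0$, so the $Z_i$ are constant. If also $d=0$, they all have the same law, and so they all vanish. Finally, $Q_{J_i}(V_i)\ne Z_i$ has probability at most $2/N$. As there are finitely many tests, the constants can be chosen common to all. $\square$

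**Lemma 3** *If $\eta$ is small enough, the following holds. Let $\rho'\in(0,1]$ with $|\rho'-\rho|\le\eta$. Let $\chi$ be odd and locally integrable, and in the unimodal case let $\chi\ge0$ on $(0,\infty)$. If*
$$\operatorname{sgn}(y)\big\{\rho'E\chi(\varepsilon-y)+E\chi(d+\varepsilon-y)\big\}\le0\tag{10}$$
*in all tests, then $\int_\eta^1\chi(u)\,du=0$.*

**Proof.**
Let $\Lambda(u):=\int_\eta^u\chi$, which is even, and let $\kappa:=\Lambda(1)$. We evaluate (10) by means of (7). The constants in the $O$-terms are absolute.

The tests (T1) give
$$\frac{\Lambda(\alpha')}{(\alpha'+\eta)^2}\le\frac{\Lambda(\alpha)}{(\alpha-\eta)^2}\qquad\text{for }\alpha,\alpha'\in\mathcal N.$$
The choice $\alpha=\alpha'=1$ shows that $\kappa\ge0$. Comparing each $\alpha$ with $1$ in both orders, we get
$$\Lambda(\alpha)=\kappa\alpha^2+O(\eta\kappa)\qquad\text{for }\alpha\in\mathcal N.\tag{11}$$

The tests (T2) and (11) give
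$$|\Lambda(3+\delta)-\Lambda(u)|\le\rho'\{\Lambda(s_u+\eta)-\Lambda(s_u-\eta)\}=O(\eta\kappa).$$
So with $b:=\Lambda(1+\delta)$,
$$\Lambda(u)=b+O(\eta\kappa)\qquad\text{for }u\in\mathcal U.\tag{12}$$

The test (T3) gives $(\kappa-b)/\delta^2\le\kappa/(1+\eta)^2$, whence $b\ge\kappa(1-\delta^2)$. In the unimodal case $b\ge\kappa$. Thus in both cases
$$b\ge\kappa(1-\nu^2).\tag{13}$$

Finally, (T4) gives
$$\rho'\Big\{\kappa-\frac{\kappa r_0^2}{(1+\eta)^2}-\Lambda(1+r_0)\Big\}+r_0^2\,\frac{\Lambda(2+\delta+\eta)-b}{(1+\eta)^2}+b-\Lambda(1+\delta-r_0)\le0.$$
By (11) and (12), this implies
$$\rho'\kappa(1-r_0^2)+(1-\rho')b-\kappa(1+\delta-r_0)^2\le O(\eta\kappa).$$
Using (13), $\rho'\le1$ and $|\rho'-\rho|\le\eta$, we arrive at
$$\kappa\big\{1-(1+\delta-r_0)^2-\rho r_0^2-(1-\rho)\nu^2\big\}\le O(\eta\kappa).$$
By (6) the bracket is positive, and it does not depend on $\eta$. Hence $\kappa=0$ for small $\eta$. $\square$

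**Proof of Theorem 2.**
Fix $\eta$ as in Lemma 3.

(a) Take $p$ from Lemma 2, reduced if necessary so that $p\le e^{-12}/4$. Let $N$ be large; how large will not depend on $L$. Suppose that some score $L$ achieves $P(|\hat m|>\eta)<p$ in all tests, and also for the density $f_{1/2,1/2}$ with $d=0$.

Then (8) holds in every test. Applied to the mirror image of a test, (8) gives the same inequality for the function $-\bar\psi(-u)$ in the test itself. The oscillation is subadditive, so (8) also holds for the odd function
$$\chi(u):=\tfrac12\{\bar\psi(u)-\bar\psi(-u)\}.$$
If $L$ is unimodal, then $\chi\ge0$ on $(0,\infty)$.

Since $\chi$ takes opposite values on $(-\eta,0)$ and $(0,\eta)$, we have $|E\chi(\varepsilon-y)|\le\omega(\chi)$. Put $\rho':=\min\{1,\lambda_N/(1-\lambda_N)\}$. This tends to $\rho$ and differs from $\lambda_N/(1-\lambda_N)$ by $o(N^{-1/2})$. After division by $1-\lambda_N$, the right-hand side of (8) absorbs this difference, and (10) follows. Lemma 3 gives $\int_\eta^1\chi=0$.

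Consider (T1) with $\alpha=\alpha'=1$. By (7), $E\chi(\varepsilon-\eta)=0$. This is the average of the numbers $\mu$ of the test and of its mirror image. Both are nonpositive, so both vanish. In this test the density of $\varepsilon-\eta$ is at least $1/3$ on $(-1,1)$. By the last part of Lemma 2, the set $\{u\in(-1,1):\psi(u)\ne0\}$ therefore has Lebesgue measure at most $6/N$.

Now let the errors have the uniform density $f_{1/2,1/2}$, and let $d=0$. Given $Y_{i_0}$, with probability at least $(1-6/N)^N\ge e^{-12}$ we have $\psi(Y_i-Y_{i_0})=0$ for all $i\ne i_0$. In that case $H'(Y_{i_0})=w_{i_0}\psi(0)$. If $\psi(0)\ge0$, this implies $\hat m\ge Y_{i_0}$, so that $P(\hat m>1/4)\ge e^{-12}/4$. If $\psi(0)<0$, then likewise $P(\hat m<-1/4)\ge e^{-12}/4$. Both contradict our supposition.

Hence for all large $N$ and every $L$, there are a density $f_{r,s}$ and a jump $d\in\mathcal J$ with $P(|\hat m|>\eta)\ge p$. Choose $f\in\mathcal F_a$ with $N\|f-f_{r,s}\|_1\le p/2$. Under $f$ the probability is at least $p/2$.

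(b) Suppose that a fixed score is consistent for all $f\in\mathcal F_a$ and $d\in\mathcal J$. By Chebyshev's inequality, $H'(y)$ converges in probability to
$$\lambda E\psi(\varepsilon-y)+(1-\lambda)E\psi(d+\varepsilon-y).$$
If $y\ne0$ and $f(y)>0$, the starting point lies beyond $y$ with a fixed positive probability. By (1), the product of the limit with $\operatorname{sgn}(y)$ is then nonpositive. By approximation, the same holds for every $f_{r,s}$ and every $y\in(-r,s)$. Thus the odd part $\chi$ of $\psi$ satisfies (10) with $\rho'=\rho$, and $\int_\eta^1\chi=0$.

Taking $d=0$ and letting $y\to0$ from both sides, we also get $\int\psi f_{r,s}=0$, that is,
$$\frac1{s^2}\int_0^s\psi=-\frac1{r^2}\int_{-r}^0\psi\qquad\text{for all }r,s\in(0,a].\tag{14}$$
Hence $\psi(u)$ is a multiple of $u$ on $[-a,a]$. Since $\int_\eta^1\chi=0$, the multiple is zero. But then $\hat m=Y_{i_0}$ for $f\in\mathcal F_{a/2}$ and $d=0$, which is not consistent. $\square$

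In part (a) the unfavorable density depends on $N$. This cannot be avoided, because for $d_0>2a$ a shrinking scale gives consistency for each single density (Hillebrand and Müller (2004), Theorems 1 and 2).

Equation (14) holds whenever $L*f$ is stationary at $0$ for all $f\in\mathcal F_a$. If also $L(0)\ne0$, the support of $L$ then contains $[-a,a]$. This is why the requirement that the support of $L$ be shorter than the gap $d-2a$ leads to $d>4a$.

## 5 Jump points and corners

Let $x_i=(i-\frac12)/n$, $h_n\to0$ and $nh_n\to\infty$. Let $K$ be a bounded, piecewise Lipschitz probability density which is positive on $(-1,1)$ and vanishes outside $[-1,1]$. Let $m_n(x)$ be the estimator $\hat m$ with weights proportional to $K((x-x_i)/h_n)$, started at the observation at $x$.

Let $\mathcal M(d_0)$ consist of the functions $m=m_0+d\mathbf 1_{[t,\infty)}$, where $t\in(0,1)$, the Lipschitz constant of $m_0$ is below a fixed bound, and $d=0$ or $|d|\ge d_0$.

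**Corollary 1** *Let $\lambda:=\min\{\int_{-1}^0K,\int_0^1K\}$. Let $f$ range over $\mathcal F_a$, $m$ over $\mathcal M(d_0)$, and $x$ over the design points in $[h_n,1-h_n]$.*

*(a) If $d_0>aD(\lambda)$, there is a fixed score such that, uniformly in $f,m,x$,*
$$m_n(x)-m(x)=O_P\big(h_n+(nh_n)^{-1/2}\big).$$
*If $nh_n/\log n\to\infty$, then with probability tending to one $m_n$ equals the kernel mean of the correct side at all these design points simultaneously.*

*(b) If $d_0<aD(\lambda)$, there is an $\eta>0$ such that*
$$\liminf_{n\to\infty}\ \inf_L\ \sup_{f,m,x}P(|m_n(x)-m(x)|>\eta)>0.$$

*For unimodal scores both statements hold with $D_+$ in place of $D$. For symmetric $K$ the critical height is $(1+\sqrt2)a$ in both cases.*

**Proof.**
Assumption $\mathcal W$ holds with $N\sim2nh_n$. Let $I$ consist of the design points in the window which lie on the same side of $t$ as $x$. It contains a full half of the window, so Riemann sums give $\lambda_N\ge\lambda-O(1/N)$. Thus Theorem 1 applies for large $n$. The mean $\bar Y_I$ has bias $O(h_n)$ and variance $O(1/N)$. Together with a union bound over $x$, this proves (a).

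For (b) take $t=1/2$ and $m_0$ constant. At one of the two design points next to the jump we have $\lambda_N=\lambda+O(1/N)$, and Theorem 2 applies. $\square$

For images, take the $n\times n$ grid in the unit square, with $h_n$ as before. Let $K$ be a radial Lipschitz probability density supported on the unit disc. Let $m=m_0+d\mathbf 1_\Gamma$, with $m_0$ and $d$ restricted as above. Here $\Gamma$ is a closed sector of fixed direction and angle $2\pi\lambda<\pi$, whose apex is a grid point nearest to the center of the square.

**Corollary 2** *Let $x$ range over the grid points in $[h_n,1-h_n]^2$. Then (a) and (b) of Corollary 1 hold for this $\lambda$, with the rate $h_n+(nh_n)^{-1}$ in (a). Again $D_+$ replaces $D$ for unimodal scores.*

**Proof.**
Now $N$ is of order $(nh_n)^2$. At the apex $\lambda_N\to\lambda<1/2$, so Theorem 2 gives (b). Let $\Gamma_0$ be the sector translated to the origin. If $x\in\Gamma$, then $x+\Gamma_0\subset\Gamma$. If $x\notin\Gamma$, then $x-\Gamma_0$ does not meet $\Gamma$. Hence $\lambda_N$ is smallest at the apex, and Theorem 1 gives (a). $\square$

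Thus at a right-angled corner with $d_0=2.7a$, every sequence of unimodal scores fails to be consistent uniformly in $f$ and $m$, while the repelling score of Section 3 reproduces the oracle.

The failure between $2a$ and $aD(\lambda)$ is caused by the smoother and not by the estimation problem, as the last result shows. Let $d_0>2a$ and $\ell:=(d_0-2a)/2$. Link two observations if their values differ by less than $\ell$. Let $\tilde m$ be the weighted mean of the observations which are joined to $Y_{i_0}$ by a chain of links.

**Proposition 1** *Assume $\mathcal A$ and $\mathcal W$, with $N\to\infty$ and $\lambda_N$ bounded away from zero. Let $|\theta_i-\theta|\le\ell/4$ for $i\in I$, and $|\theta_i-\theta|\ge d_0-\ell/4$ for $i\notin I$. Then $\tilde m=\bar Y_I+O_P(N^{-1/2})$ uniformly in $f\in\mathcal F_a$.*

**Proof.**
No link leaves $I$, and two observations in $I$ are linked if their errors differ by less than $\ell/2$. Put $\tau:=N^{-1/2}$, and let $G$ be the interval between the $\tau$-quantile and the $(1-\tau)$-quantile of $f$. By unimodality, $f\ge\tau/a$ on $G$.

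If $G$ is shorter than $\ell/5$, all observations in $I$ with errors in $G$ are linked. Otherwise cut $G$ into pieces with lengths between $\ell/10$ and $\ell/5$. Since $|I|\ge\lambda_NN/B$, with probability at least $1-Ce^{-c\sqrt N}$ every piece contains an error from $I$. Then again all observations in $I$ with errors in $G$ are joined.

These observations include $Y_{i_0}$ with probability $1-2\tau$. The remaining observations in $I$ have expected weight at most $2\tau$, and they lie within $a+\ell/4$ of $\theta$. This proves the claim. $\square$
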